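# Rate-Optimal Inference after Testing Violations of Parallel Trends

Claude

*Autonomous unpublished manuscript*

## Abstract

Mikhaeil and Harshaw gave a confidence interval for difference-in-differences that is valid conditional on passing a pre-trend test, provided that the pre-treatment violations are well separated from the threshold of the test. A later revision obtains uniform validity by inflating the interval. We study how long conditionally valid intervals must be. We first compute the exact worst-case coverage of the original interval without separation. We then construct an interval that is valid without separation and asymptotically strictly shorter than the original with it. Wherever the severity measure is differentiable, and for every covariance matrix, the interval attains the power envelope under separation and has locally minimax excess length up to a factor depending only on the level. For repeated cross-sections, we determine the minimax order of the excess length in the number of pre-treatment periods, for every $\ell_p$ severity measure, and show that the interval attains it.

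## 1 Introduction

A difference-in-differences (DID) estimate is usually reported only after the treated and control groups have been seen to evolve similarly before treatment. This screening changes the distribution of the reported estimate, and conventional intervals can undercover as a result (Roth, 2022).

Mikhaeil and Harshaw (2025), henceforth MH, formalized the practice. They measure pre-treatment violations of parallel trends by a normalized $\ell_p$ norm $S_{\rm pre}$, and assume that it bounds the post-treatment violations whenever it is at most a threshold $M$. Their main theorem (MH, Theorem 5.1) gives an interval that is valid conditional on passing a preliminary test, under the *separation condition* $\sqrt n(M-S_{\rm pre})\to\infty$. Under separation the test passes with probability tending to one, so conditioning has no asymptotic effect. A revision (Mikhaeil and Harshaw, 2026) removes this condition, using a stricter test and an adjustment for the probability of passing.

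Once validity is available, the remaining question is how much length it requires. In this paper, we give lower bounds for all conditionally valid intervals and one interval that matches them. We allow any test that compares the estimated severity plus a *buffer* $b/\sqrt n$ with $M$. The original test has $b=0$, and adding a margin to form an upper confidence bound gives $b>0$.

**Theorem (Informal).** *There is an interval that is conditionally valid whenever $S_{\rm pre}\le M$, and that under separation lies strictly inside the interval of MH with probability tending to one. Its length in excess of the identified set is optimal up to constants at every smooth point of the severity measure. For repeated cross-sections with $d+1$ pre-treatment periods, its worst-case excess length and the minimax excess length are both of order $n^{-1/2}$ times*

| $p=1$ | $1<p<\infty$ | $p=\infty$ |
|:-:|:-:|:-:|
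| $\sqrt d+bd$ | $1+bd^{3/2}$ | $\sqrt{\log(2d)}+bd$ |

### 1.1 Illustration

The original interval can be too short near the threshold. For $p=1$ and $p=\infty$, the two choices used in MH's study of crime rates, Theorem 3.1 gives the exact worst-case conditional coverage of the nominal 95% interval:

| Pre-treatment periods | 2 | 3 | 4 | 5 | 11 |
|---|---|---|---|---|---|
| Worst-case coverage | 0.95 | 0.85 | 0.72 | 0.57 | 0.05 |

Away from the threshold it is longer than necessary. Take repeated cross-sections with two pre-treatment periods, one post-treatment period and a fixed $S_{\rm pre}\in(0,M)$. Measure length in standard errors of a single period's difference in means. The original 95% interval adds more than $2(1.96)\sqrt6\approx9.6$ to the estimated identified set. Ours asymptotically adds at most $1.645(\sqrt2+\sqrt6)\approx6.4$.

### 1.2 Related Work

The closest work is MH and its revision. Uniform conditional validity in this model is due to the revision. Our contributions are the length guarantees, the matching lower bounds, and the exact coverage of the original interval. Our account of the revision rests on its introductory sections, and we do not compare the two constructions formula by formula. Our lower bounds instead apply to every interval that is valid after a buffered test.

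De Chaisemartin and D'Haultfœuille (2024) use the Gaussian correlation inequality to show that pre-testing preserves coverage under an exact null. MH ask whether the argument extends to their composite null. Theorem 3.1 settles this for their interval. Dette and Schumann (2024) study equivalence tests for pre-trends.

Selective inference (Lee et al., 2016) has been applied to DID by Roth (2018), Hoshino and Nakano (2026), and Arora and Chand (2026). Han and McCloskey (2026) develop it for partially identified parameters under polyhedral selection. Intervals based on truncated normal pivots can have infinite expected length (Kivaranovic and Leeb, 2021). Our critical values are bounded because we use the restriction $S_{\rm pre}\le M$.

Without a preliminary test, one-sided critical values for a wide identified set go back to Imbens and Manski (2004). Rambachan and Roth (2023) obtain optimal local power in DID under polyhedral restrictions, and Bei (2023) studies union bounds.

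We borrow three devices. Restricting a nuisance parameter to a first-stage confidence set is due to Berger and Boos (1994); see also McCloskey (2017). Our subgradient bound is a form of the intersection-union principle (Berger and Hsu, 1996). Our lower bounds use the two-point and mixture method, as in Cai and Low (2004).

## 2 Preliminaries

### 2.1 Causal Estimands and Conditional Extrapolation

Index the pre-treatment periods by $0,\dots,d$, where $d\ge1$, and let $T_{\rm post}$ periods follow. Let $\ell_t$ be the difference between the treated and control groups in mean untreated potential outcome at time $t$. The violations of parallel trends are $R^{(t)}=\ell_t-\ell_{t-1}$. The target $\tau_{\rm ATT}$ is the average post-treatment effect on the treated. The data identify

$$R=(R^{(1)},\dots,R^{(d)})\quad\text{and}\quad\tau_{\rm DD}=\tau_{\rm ATT}+\frac1{T_{\rm post}}\sum_{t>d}(\ell_t-\ell_d).$$

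Fix $p\in[1,\infty]$ with conjugate exponent $q$. Let $S(x)=d^{-1/p}\|x\|_p$ and $S_{\rm pre}=S(R)$. Define $S_{\rm post}$ in the same way from the $T_{\rm post}$ later violations.

**Assumption 1 (Conditional Extrapolation).** $S_{\rm post}\le S_{\rm pre}$ whenever $S_{\rm pre}\le M$.

Let $\kappa=(T_{\rm post}^{-1}\sum_{t=1}^{T_{\rm post}}t^q)^{1/q}\in[1,T_{\rm post}]$. When $S_{\rm pre}\le M$, the identified set for $\tau_{\rm ATT}$ is $[\tau^-,\tau^+]$, where $\tau^\pm=\tau_{\rm DD}\pm\kappa S_{\rm pre}$ (MH, Proposition 3.1 and Lemma D.1).

### 2.2 Estimators and Preliminary Tests

The population may change with $n$. Write $\theta_n=(R_n,\tau_{\rm DD})$, with estimator $\hat\theta=(\hat R,\hat\tau_{\rm DD})$, and let $\hat S_{\rm pre}=S(\hat R)$. We use the sampling assumptions of MH.

**Assumption 2 (Asymptotic Normality).** The sequence $\theta_n$ converges, and $\xi_n=(Z_n,W_n)=\sqrt n(\hat\theta-\theta_n)$ converges in law to $\xi=(Z,W)\sim\mathcal N(0,\Sigma)$ on $\mathbb R^d\times\mathbb R$.

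**Assumption 3 (Consistent Variance Estimation).** $\Sigma$ is nonsingular and $\hat\Sigma\to\Sigma$ in probability.

From now on $R$ denotes $\lim R_n$, and $\Sigma_Z$ is the covariance of $Z$. The preliminary test is

$$\phi=\mathbf 1\big[\hat S_{\rm pre}+\hat b/\sqrt n\ge M\big],$$

and it *passes* when $\phi=0$. The buffer $\hat b$ is a continuous nonnegative function of $(\hat R,\hat\Sigma)$. We write $b$ for its probability limit.

Fix $\alpha\in(0,1/8]$. Let $\chi_k$ denote the length of a standard normal vector in $\mathbb R^k$. Write $z_a$ and $\chi_{k,a}$ for the upper $a$-quantiles of $\mathcal N(0,1)$ and $\chi_k$. The interval of MH is

$$\hat C=\hat\tau_{\rm DD}\pm\big\{\kappa\hat S_{\rm pre}+f(\alpha,\hat\Sigma)/\sqrt n\big\},$$

where $f(\alpha,\Sigma)$ is the upper $\alpha$-quantile of $\psi(\xi)=|W|+\kappa S(Z)$. It is continuous in $\Sigma$.

Let $G=\{g:d^{1/p}\|g\|_q\le1\}$, so that $S(x)=\max_{g\in G}g^\top x$. Let $g_x$ denote a maximizer. Put $\bar\sigma=\max_{g\in G}\operatorname{sd}(W+\kappa g^\top Z)$. Since $\psi(\xi)=\max_{g\in G}|W+\kappa g^\top Z|$,

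$$\psi(\xi)\le\bar\sigma\|\Sigma^{-1/2}\xi\|_2\quad\text{and}\quad f(\alpha,\Sigma)>z_{\alpha/2}\bar\sigma.\tag{1}$$

The second inequality is strict because $\{\psi\le x\}$ is a bounded subset of each slab $\{|w+\kappa g^\top z|\le x\}$.

### 2.3 Asymptotic Analysis

A *null sequence* satisfies Assumptions 1–3, has $S_{\rm pre}\le M$ for all large $n$, and has $\liminf\sqrt nM>b$. The threshold may depend on $n$. The last condition is automatic for fixed $M>0$, and the test cannot pass at all if $\sqrt nM\le\hat b$. An interval $C$ is *conditionally valid* if

$$\liminf_{n\to\infty}\Pr(\tau_{\rm ATT}\in C\mid\phi=0)\ge1-\alpha$$

along every null sequence. This is the sequential form of uniform validity. No separation is imposed.

In the *Gaussian model*, the data are $\hat\theta\sim\mathcal N(\theta_n,\Sigma/n)$ with $\Sigma$ known. This is the sufficient reduction of a family of Gaussian panels, so lower bounds for it carry over to any model containing that family. The *repeated cross-section model* is the case

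$$Z_t=\epsilon_t-\epsilon_{t-1},\qquad W=\epsilon_*-\epsilon_d,$$

with independent $\epsilon_0,\dots,\epsilon_d\sim\mathcal N(0,1)$ and $\epsilon_*\sim\mathcal N(0,1/T_{\rm post})$. Up to scale, this is the sampling design of MH's simulations.

## 3 Coverage without Separation

We first ask whether the original interval needs the separation condition.

**Theorem 3.1.** *Let $\hat b=0$ and fix $M>0$. The infimum over null sequences of $\liminf_n\Pr(\tau_{\rm ATT}\in\hat C\mid\phi=0)$ equals*

$$1-\alpha\quad\text{if }1<p<\infty,\qquad\qquad\Pr(\chi_d\le z_{\alpha/2})\quad\text{if }p\in\{1,\infty\}.$$

For $1<p<\infty$, the passing region is locally a half-space. Symmetry reduces the half-space to a slab, to which the Gaussian correlation inequality applies. For $p\in\{1,\infty\}$, the region has corners, and conditioning can direct the whole length of a $d$-dimensional error into one direction.

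The infimum is approached with nearly singular covariances. Severe undercoverage also occurs in an ordinary design, when there is a single dip just before treatment.

**Proposition 3.2.** *In the repeated cross-section model, fix $M>0$ and let $p=1$, $\hat b=0$, $R_n=(0,\dots,0,-dM)$ and $\tau_{\rm ATT}=\tau^+$. Then $\limsup_n\Pr(\tau_{\rm ATT}\in\hat C\mid\phi=0)\le K/d$, where $K$ depends only on $\alpha$ and $T_{\rm post}$.*

## 4 Conditionally Valid Inference

### 4.1 Confidence Intervals

Let $m=\sqrt nM$. A *candidate* is a pair $(\mu,\delta)\in\mathbb R^d\times\mathbb R$ with $S(\mu)\le m$ and $|\delta|\le\kappa S(\mu)$. Its *slack* is $\Delta(\mu)=m-S(\mu)$. Along a null sequence, the true values $\mu_n=\sqrt nR_n$ and $\delta_n=\sqrt n(\tau_{\rm ATT}-\tau_{\rm DD})$ form a candidate. Define

$$L_{\mu,\delta}(z,w)=|w-\delta|-\kappa S(\mu+z).$$

Then $L_{\mu_n,\delta_n}(\xi_n)=\sqrt n(|\hat\tau_{\rm DD}-\tau_{\rm ATT}|-\kappa\hat S_{\rm pre})$ measures how far the estimated identified set misses the target.

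Suppose that the test passes. Let $\hat Q_\mu$ be the law $\mathcal N(0,\hat\Sigma)$ conditioned on $\{S(\mu+z)<m-\hat b\}$, with $\hat\Sigma$ and $\hat b$ held at their observed values. Let $\hat\sigma^2$ be the last diagonal entry of $\hat\Sigma$, and set

$$\gamma(\mu)=\frac{\alpha}{2+\Delta(\mu)/\hat\sigma}.$$

Under $\hat Q_\mu$, let $r(\mu)$ be the upper $\gamma(\mu)$-quantile of $\psi$, and let $c(\mu,\delta)$ be the upper $(\alpha-\gamma(\mu))$-quantile of $L_{\mu,\delta}$. Here the upper $a$-quantile of $Y$ is $\inf\{x:\Pr(Y>x)\le a\}$.

We *retain* a value $\tau$ if, for some candidate, the implied error $(z,w)=(\sqrt n\hat R-\mu,\ \sqrt n(\hat\tau_{\rm DD}-\tau)+\delta)$ satisfies

$$\psi(z,w)\le r(\mu)\quad\text{and}\quad L_{\mu,\delta}(z,w)\le c(\mu,\delta).\tag{2}$$

Our interval $\tilde C$ is the smallest closed interval containing $\hat\tau_{\rm DD}$ and all retained values.

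The first inequality in (2) discards candidates that are far from the data. Its share $\gamma(\mu)$ of the error probability vanishes as the slack grows, while $r(\mu)$ grows much more slowly than the slack. Consequently, the analyst does not need to know a rate of separation.

Call a candidate *plausible* if $\kappa S(\sqrt n\hat R-\mu)\le r(\mu)$. Let $\hat c$ be the larger of $0$ and the supremum of $c(\mu,\delta)$ over plausible candidates. In (2), $L_{\mu,\delta}(z,w)$ equals $\sqrt n(|\hat\tau_{\rm DD}-\tau|-\kappa\hat S_{\rm pre})$. Hence

$$\tilde C\subseteq\hat\tau_{\rm DD}\pm\big\{\kappa\hat S_{\rm pre}+\hat c/\sqrt n\big\}.\tag{3}$$

### 4.2 Coverage and Length

**Theorem 4.1.** *For every $p\in[1,\infty]$ and every buffer, the following hold along every null sequence.*

*(a) $\liminf_n\Pr(\tau_{\rm ATT}\in\tilde C\mid\phi=0)\ge1-\alpha$.*

*(b) $\hat c\le\bar\sigma(\chi_{d+1,\alpha/2}+b\omega)+o_p(1)$, where $\omega=\max\{\|\Sigma_Z^{-1/2}z\|_2:S(z)\le1\}$.*

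*(c) Under separation, $\hat c\le z_{\alpha/2}\bar\sigma+o_p(1)$. In particular, $\tilde C$ lies in the interior of $\hat C$ with probability tending to one.*

Parts (a) and (c) with $b=0$ imply the main theorem of MH. Part (b) bounds the critical value however narrowly the test passes.

## 5 Optimality

Throughout this section, $M>0$ is fixed. We call $R$ *smooth* if $S$ is differentiable at $R$. Every $R\ne0$ is smooth when $1<p<\infty$, and almost every $R$ is smooth otherwise. At a smooth point, define

$$g=\nabla S(R),\qquad\sigma_\pm=\operatorname{sd}(W\pm\kappa g^\top Z),\qquad s=\operatorname{sd}(g^\top Z),\qquad\beta=\frac{\operatorname{Cov}(W,g^\top Z)}{s^2}.$$

### 5.1 Efficiency under Separation

**Theorem 5.1.** *Consider a null sequence with separation and smooth limit $R$. Then*

$$\tilde C\subseteq\Big[\hat\tau_{\rm DD}-\kappa\hat S_{\rm pre}-\frac{z_\alpha\sigma_-+o_p(1)}{\sqrt n},\ \ \hat\tau_{\rm DD}+\kappa\hat S_{\rm pre}+\frac{z_\alpha\sigma_++o_p(1)}{\sqrt n}\Big].$$

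*In the Gaussian model, for every conditionally valid $C$ and every $x>0$,*

$$\lim_n\Pr\Big(\tau^\pm\pm\frac x{\sqrt n}\in\tilde C\Big)=\Phi\Big(z_\alpha-\frac x{\sigma_\pm}\Big)\le\liminf_n\Pr\Big(\tau^\pm\pm\frac x{\sqrt n}\in C\Big).$$

Along these sequences, no valid interval excludes nearby false values more often than $\tilde C$. Protection near the threshold therefore has no first-order cost there.

### 5.2 Local Minimax Length

In the Gaussian model, define the *excess length* of $C$ at $R$ as

$$\mathcal E(C;R)=\sup\ \limsup_n\ \operatorname{median}\Big(\sqrt n\,\{\operatorname{length}(C)-2\kappa S_{\rm pre}\}\ \Big|\ \phi=0\Big),$$

where the supremum is over null sequences with $R_n\to R$. Let $\mathcal E^*(R)$ be the infimum of $\mathcal E(C;R)$ over conditionally valid intervals. The competing interval may be tailored to $R$. We write $\asymp$ for equality up to positive constant factors.

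**Theorem 5.2.** *For every $\Sigma$ and every smooth $R$ with $S(R)\le M$,*

$$\mathcal E^*(R)\asymp\mathcal E(\tilde C;R)\asymp\sigma_++\sigma_-+b\,(\kappa+|\beta|)\,\mathbf 1[S(R)=M],$$

*with constants depending only on $\alpha$.*

The last term is the unavoidable cost of the buffer. It suggests choosing the buffer proportional to $s$, which turns out to be enough for error control.

**Corollary 5.3.** *Let $1<p<\infty$ and $\hat b=z_\alpha(g_{\hat R}^\top\hat\Sigma_Zg_{\hat R})^{1/2}\min\{1,\hat S_{\rm pre}/M\}$. Under Assumptions 2–3, $\limsup_n\Pr(\phi=0)\le\alpha$ along every sequence with $S_{\rm pre}>M$. Moreover, $\mathcal E(\tilde C;R)\asymp\sigma_++\sigma_-$ whenever $0<S(R)\le M$, with constants depending only on $\alpha$.*

### 5.3 Repeated Cross-Sections

The next result includes the non-smooth points.

**Theorem 5.4.** *In the repeated cross-section model with a constant buffer $b\ge0$,*

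$$\sup_{S(R)\le M}\mathcal E^*(R)\asymp\sup_{S(R)\le M}\mathcal E(\tilde C;R)\asymp\begin{cases}\sqrt d+bd,&p=1,\\ 1+bd^{3/2},&1<p<\infty,\\ \sqrt{\log(2d)}+bd,&p=\infty,\end{cases}$$

*for all $d\ge1$, with constants depending only on $\alpha$, $p$ and $T_{\rm post}$.*

The limit in $n$ is taken with $d$ fixed. For $p=1$, the critical value $f(\alpha,\Sigma)$ is bounded in $d$ and suffices for unconditional coverage. The factor $\sqrt d$ is thus caused entirely by conditioning. At a corner, passing forces the last estimated violation so close to zero that true values of order $\sqrt{d/n}$ cannot be told apart.

### 5.4 Comparison to Alternative Confidence Intervals

A simple route to conditional validity is to replace $f(\alpha,\Sigma)$ by $f(\alpha\pi,\Sigma)$, where $\pi$ is the probability of passing. This can be far from optimal even if $\pi$ is known.

Take repeated cross-sections with $p=\infty$ and the linear trend $R_n=-M\mathbf 1$. In the limit, passing means that $\epsilon_t-bt$ is increasing in $t$. This forces $\epsilon_0<\dots<\epsilon_d$. By Chebyshev's sum inequality, it also forces $\sum_t(t-d/2)\epsilon_t\ge b\sum_t(t-d/2)^2$, where $\sum_t(t-d/2)^2\ge d^3/12$. Therefore

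$$\pi\le\min\big\{1/(d+1)!,\ e^{-b^2d^3/24}\big\}.$$

By (1), $f(\alpha\pi,\Sigma)$ is at least of order $\sqrt{d\log(2d)}+bd^{3/2}$. This is $\sqrt d$ times the rate attained by $\tilde C$.

## 6 Conclusion

One interval can be valid without separation, efficient with it, and minimax up to constants at the threshold. The required length depends strongly on the severity measure and the buffer. For $1<p<\infty$, a studentized buffer controls false passes at only a constant-factor cost in excess length.

Some questions remain. At non-smooth points, we prove only worst-case optimality, and only for repeated cross-sections. Our lower bounds do not address randomized or split-sample tests. Finally, computing $\tilde C$ requires optimizing truncated Gaussian quantiles over $d+1$ parameters, and we have not studied this numerically.

## Appendix A: Proofs of Main Results

We write $\preceq$ for stochastic order and TV for total variation distance. "With high probability" means with probability tending to one. We use three published facts.

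- **(F1)** For a nonsingular Gaussian law, the mass within distance $\varepsilon$ of the boundary of a convex set tends to zero with $\varepsilon$, uniformly over convex sets. Weak convergence to such a law is uniform over Borel convex sets (Ranga Rao, 1962; Ball, 1993).
- **(F2)** Under a centered Gaussian law, symmetric convex sets satisfy $\Pr(A\cap B)\ge\Pr(A)\Pr(B)$ (Royen, 2014).
- **(F3)** If a standard normal vector $\zeta$ is conditioned on a convex set of positive probability, then $\operatorname{Var}(u^\top\zeta)\le\|u\|_2^2$ (Brascamp and Lieb, 1976).

The inequalities $S(\mu+z)\ge S(\mu)+g_\mu^\top z\ge S(\mu)-S(z)$ give, for every candidate,

$$L_{\mu,\delta}\le|w|-\kappa g_\mu^\top z\le\psi,\tag{4}$$

$$L_{\mu,\delta}\le\max\{\mp w-\kappa g_\mu^\top z,\ \psi-\kappa S(\mu)\}\quad\text{if }\pm\delta\ge0.\tag{5}$$

### A.1 Technical Lemmas

Let $Q_\mu$ be the law of $\xi$ given $S(\mu+Z)<m-b$. Throughout, $S(\mu)\le m$.

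**Lemma A.1.** *Along a null sequence:*

*(a) The event defining $Q_\mu$ has probability bounded away from zero, uniformly in $\mu$ and large $n$. The same holds for $\hat Q_\mu$ with high probability.*

*(b) $\sup_\mu\mathrm{TV}(\hat Q_\mu,Q_\mu)\to0$ in probability.*

*(c) $\liminf\Pr(\phi=0)>0$, and $\Pr(\xi_n\in A\mid\phi=0)-Q_{\mu_n}(A)\to0$ uniformly over unions $A$ of two Borel convex sets.*

*(d) Let $\mu$ vary with $n$ so that $\mu/\sqrt n$ tends to a smooth $R$. Then $g_\mu\to g$, and $S(\mu+z)-S(\mu)\to g^\top z$ locally uniformly in $z$. If also $\Delta(\mu)\to\Delta\in[0,\infty]$, then $Q_\mu$ converges in TV to the law of $\xi$ given $g^\top Z<\Delta-b$.*

*Proof.* (a) Choose $\eta>0$ with $m-b\ge2\eta$ for large $n$. The set $\{z:S(\mu+z)<m-b\}$ contains the open $S$-ball of radius $\eta$ about $z_0=-(b+\eta)\mu/m$, and $S(z_0)\le b+\eta$. This gives a uniform lower bound. The same argument applies when $(\hat\Sigma,\hat b)$ is close to $(\Sigma,b)$.

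(b), (c) If $|\hat b-b|\le\varepsilon<\eta$, the conditioning sets for $b$ and $\hat b$ differ only within the shell $\{|S(\mu+z)-(m-b)|\le\varepsilon\}$. This shell lies within $S$-distance $\varepsilon$ of the boundary of a convex set, and it is a difference of nested convex sets. By (F1), its probability is uniformly small for small $\varepsilon$, under the law of $\xi$ and asymptotically under that of $\xi_n$. Now (b) follows from (a) and the TV convergence of $\mathcal N(0,\hat\Sigma)$ to $\mathcal N(0,\Sigma)$. Part (c) follows from (a), (F1) and inclusion-exclusion.

(d) Every limit point of $g_\mu$, or of $g_{\mu+z}$ with $z$ bounded, is a maximizer at $R$ and hence equals $g$. Use $g_\mu^\top z\le S(\mu+z)-S(\mu)\le g_{\mu+z}^\top z$ and dominated convergence. ∎

By (c), events of high probability remain so after conditioning on $\phi=0$. The next three lemmas are versions of standard arguments.

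**Lemma A.2.** *Let $\zeta\sim\mathcal N(0,I_k)$, let $A$ be nonempty, open and convex, and let $x^\circ$ be the point of $\bar A$ nearest the origin. Given $\zeta\in A$, we have $\|\zeta-x^\circ\|_2\preceq\chi_k$.*

*Proof.* Write $\zeta=x^\circ+ru$ with $\|u\|_2=1$. If the ray in direction $u$ meets $A$, it does so for $r$ in an interval $(0,\rho)$, and $u^\top x^\circ\ge0$ by the projection property. Given $u$, the density of $r$ is proportional to the $\chi_k$ density times $e^{-ru^\top x^\circ}\mathbf 1[r<\rho]$. This factor is nonincreasing. ∎

**Lemma A.3.** *Let a standard normal vector $\zeta$ be conditioned on a nonempty open convex polyhedron with outward normal $\nu$. Let $v$ be a locally Lipschitz vector field which, together with its derivative, grows at most exponentially. If $v^\top\nu\ge0$ almost everywhere on the boundary, then $E[\zeta^\top v(\zeta)]\le E[\operatorname{div}v(\zeta)]$. If $v^\top\nu\le0$, the inequality is reversed.*

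*Proof.* This is Stein's identity with a boundary term. With $\varphi$ the normal density, apply the divergence theorem to $v\varphi$, whose divergence is $(\operatorname{div}v-x^\top v)\varphi$. ∎

**Lemma A.4.** *In the Gaussian model, take two null sequences with the same limit $R$ and identified sets $[\tau_i^-,\tau_i^+]$, $i=0,1$. Suppose that their laws given $\phi=0$ satisfy $\limsup\mathrm{TV}<1/4$. If $\sqrt n(\tau_1^+-\tau_0^+)\to x$ or $\sqrt n(\tau_1^--\tau_0^-)\to x$, then $\mathcal E^*(R)\ge|x|$. In the first case with $x>0$, sequence 1 may be replaced by a finite mixture of null sequences with a common $\tau_1^+$.*

*Proof.* By symmetry, consider the first case with $x>0$. The law of the data does not depend on where $\tau_{\rm ATT}$ lies in the identified set. So under each sequence, a valid $C$ covers either given endpoint with conditional probability at least $1-\alpha-o(1)$. Under sequence 0, it therefore contains both $\tau_0^-$ and $\tau_1^+$ with conditional probability at least $1-2\alpha-\mathrm{TV}-o(1)$, which eventually exceeds $1/2$. On that event, its length exceeds $\tau_0^+-\tau_0^-$ by at least $\tau_1^+-\tau_0^+$. ∎

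We apply Lemma A.4 with two observations. First, if $dP_\lambda\propto e^{\lambda Y}dP_0$, then the density has derivative $(Y-E_\lambda Y)\,dP_\lambda$ in $\lambda$. Hence, for any constant $y$,

$$\mathrm{TV}(P_{\lambda_0},P_{\lambda_1})\le\int_{\lambda_0}^{\lambda_1}E_\lambda|Y-y|\,d\lambda.\tag{6}$$

Second, let $S(R)=M$ and $\theta_n=\theta+h/\sqrt n$. The law of $\sqrt n(\hat\theta-\theta)$ does not depend on $n$. With $X=\sqrt n(\hat R-R)$, the indicator of passing converges almost everywhere to $\mathbf 1[S'(R;X)<-b]$, where $S'$ is the directional derivative. The conditional laws thus converge in TV, so we may work with this limiting event.

For repeated cross-sections, let $\epsilon=(\epsilon_0,\dots,\epsilon_d)$, let $e_0,\dots,e_d$ be the standard basis, and let $(Dx)_t=x_t-x_{t-1}$. A bar over a vector denotes the average of its coordinates. The variable $\bar\epsilon$ is centered and independent of $D\epsilon$. It remains so after conditioning on an event determined by $D\epsilon$.

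**Lemma A.5.** *Let $d\ge180$, $b\ge0$ and $|\lambda|\le a$. Put $h=3ae_0+\lambda(e_d-e_{d-1})$, $V=h+\epsilon$ and $X=DV$. Given*

$$F:=X_1+\sum_{t\ge2}|X_t|+bd<0,$$

*we have $E\epsilon_0\ge(\sqrt d+bd)/8-3a$ and $(E\epsilon_0-2a)\,E|X_d|\le9/4$.*

*Proof.* On $\{F<0\}$, we have $V_0-V_t\ge bd+\sum_{j>t}|X_j|$ for each $t\ge1$. Averaging gives

$$H:=V_0-\bar V\ge\frac{bd}2+\sum_{j\ge2}\frac{j-1}{d+1}|X_j|.$$

Also $H-3a\le\epsilon_0-\bar\epsilon\le H$. Let $J$ be the set of even $j$ with $(d+3)/2\le j\le d-2$, and let $Y=\sum_{j\in J}|X_j|$. Then $|J|\ge d/5$ and $Y\le2H$.

Consider the field $v=\sum_{j\in J}X_j(e_j-e_{j-1})+4Ye_0$, whose divergence is $2|J|$. Almost everywhere on the boundary, $F$ is differentiable and $\nabla F$ points outward. Since $\|D(e_j-e_{j-1})\|_1=4$ and $\partial F/\partial V_0=-1$, we have $v^\top\nabla F\le4Y-4Y=0$. Moreover, $h_j=h_{j-1}=0$ for $j\in J$, and $E[Y\bar\epsilon]=0$. Lemma A.3 gives

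$$\frac{2d}5\le E\Big[\sum_{j\in J}X_j^2+4Y(\epsilon_0-\bar\epsilon)\Big]\le E[Y^2+4YH]\le12\,EH^2.$$

By (F3), $\operatorname{Var}H\le1$, so $(EH)^2\ge d/30-1\ge d/36$. Together with $EH\ge bd/2$, this gives $8EH\ge\sqrt d+bd$. The first claim follows.

Next take $v=X_d(e_d-e_{d-1})+|X_d|e_0$, whose divergence is $2$. Along $v$, the terms $|X_d|$, $|X_{d-1}|$ and $X_1$ change at rates $2|X_d|$, at least $-|X_d|$, and $-|X_d|$, respectively. Thus $v^\top\nabla F\ge0$, and Lemma A.3 gives

$$E\big[X_d(X_d-2\lambda)+|X_d|\epsilon_0\big]\le2.$$

Now use $|X_d|(\epsilon_0-E\epsilon_0)\ge-X_d^2-(\epsilon_0-E\epsilon_0)^2/4$ and the bound $\operatorname{Var}\epsilon_0\le1$ from (F3). ∎

### A.2 Worst-Case Coverage (Theorem 3.1 and Proposition 3.2)

Write $f=f(\alpha,\Sigma)$. The interval $\hat C$ covers exactly when $L_{\mu_n,\delta_n}(\xi_n)\le f(\alpha,\hat\Sigma)=f+o_p(1)$.

*Lower bounds on coverage.* Pass to a subsequence on which $\Delta(\mu_n)\to\Delta\in[0,\infty]$ and $\delta_n$ has one sign. If $\Delta=\infty$, the test passes with high probability, and (4) gives limiting coverage at least $1-\alpha\ge\Pr(\chi_d\le z_{\alpha/2})$. So suppose $\Delta<\infty$. Then $S(R)=M$ and $S(\mu_n)\to\infty$.

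Let $1<p<\infty$ and $A=\{\psi\le f\}$. By (4) and Lemma A.1(c,d), the limiting coverage is at least $\Pr(A\mid g^\top Z<\Delta)$. Symmetry of $A$ and (F2) give

$$\Pr(A,\ g^\top Z<\Delta)=\tfrac12\Pr(A)+\tfrac12\Pr(A,\ |g^\top Z|<\Delta)\ge(1-\alpha)\Pr(g^\top Z<\Delta).$$

Let $p\in\{1,\infty\}$. By (1), (5) and Lemma A.1, the conditional non-coverage probability is at most $Q_{\mu_n}(Y>z_{\alpha/2}\bar\sigma)+o(1)$, where $Y=\mp W-\kappa g_{\mu_n}^\top Z$. With $\zeta=\Sigma_Z^{-1/2}Z$, write

$$Y=\sigma\big(\rho\,u^\top\zeta+\sqrt{1-\rho^2}\,\zeta_0\big).$$

Here $0<\sigma\le\bar\sigma$, $\rho\in[0,1]$, $\|u\|_2=1$, and $\zeta_0$ is standard normal and independent of $\zeta$. The conditioning event involves only $\zeta$, and its closure contains the origin. By Lemma A.2, $Y/\sigma\preceq\rho\chi_d+\sqrt{1-\rho^2}\,\zeta_0$ under $Q_{\mu_n}$, with independent summands.

Let $\zeta',\zeta''$ be independent standard normal vectors in $\mathbb R^d$. The last sum has the law of the component of $\rho\zeta'+\sqrt{1-\rho^2}\,\zeta''$ along $\zeta'/\|\zeta'\|_2$. That vector is itself standard normal, so $Y/\sigma\preceq\chi_d$. This proves the lower bound.

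*Sharpness.* For $1<p<\infty$, take $R_n=0$, $Z=\eta\zeta$ and $W=\zeta_0$. The limiting coverage is $\Pr(|W|\le\kappa S(Z)+f)$, which tends to $1-\alpha$ as $\eta\downarrow0$.

For $p=\infty$, take $R_n=M\mathbf 1$. For $p=1$, take $R_n=(dM,0,\dots,0)$. The limiting passing events are the cones $\{\max_tz_t<0\}$ and $\{z_1+\sum_{t\ge2}|z_t|<0\}$. Let $u=-R/\|R\|_2$, and let $\perp$ denote the component orthogonal to $u$. Both cones satisfy $\|z_\perp\|_2\le\sqrt d\,u^\top z$. Define a nonsingular covariance by

$$Z=\eta^2(u^\top\zeta)u+\eta\,\zeta_\perp,\qquad W=u^\top\zeta+\eta\,\zeta_0.$$

Passing restricts $\zeta$ to a cone, so $\|\zeta\|_2$ keeps its $\chi_d$ law. On that cone, $\|\zeta_\perp\|_2\le\eta\sqrt d\,u^\top\zeta$. As $\eta\downarrow0$, the conditional law of $W$ therefore tends to that of $\chi_d$, while $f\to z_{\alpha/2}$.

Take $\tau_{\rm ATT}=\tau^-$. When the test passes, $L_{\mu_n,\delta_n}(\xi_n)\ge W_n+\kappa\sqrt n(M-\hat S_{\rm pre})\ge W_n$. The limiting coverage is thus at most the conditional probability that $W\le f$, which tends to $\Pr(\chi_d\le z_{\alpha/2})$. ∎

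*Proof of Proposition 3.2.* We may assume that $d$ is large. When the test passes, $L_{\mu_n,\delta_n}(\xi_n)\ge-W=\epsilon_d-\epsilon_*$. After reversing time, the limiting passing event is that of Lemma A.5 with $a=b=0$. So $-W$ has conditional mean at least $\sqrt d/8$ and, by (F3), conditional variance at most $2$. Markov's inequality gives $f\le E\psi/\alpha\le\sqrt2(1+\kappa)/\alpha$. The claim follows from Chebyshev's inequality. ∎

### A.3 Conditionally Valid Inference (Theorem 4.1)

(a) For the true candidate and $\tau=\tau_{\rm ATT}$, the implied error is $\xi_n$. Non-coverage therefore requires $\psi(\xi_n)>r(\mu_n)$ or $L_{\mu_n,\delta_n}(\xi_n)>c(\mu_n,\delta_n)$.

Let $\gamma_n$ be $\gamma(\mu_n)$ computed with $\operatorname{sd}(W)$ in place of $\hat\sigma$, so that $\gamma(\mu_n)-\gamma_n=o_p(1)$. Fix a small $\varepsilon>0$. Under $Q_{\mu_n}$, let $r_n$ be the upper $(\gamma_n+\varepsilon)$-quantile of $\psi$, and let $c_n$ be the upper $(\alpha-\gamma_n+\varepsilon)$-quantile of $L_{\mu_n,\delta_n}$. These are deterministic. By Lemma A.1(b), $r(\mu_n)\ge r_n$ and $c(\mu_n,\delta_n)\ge c_n$ with high probability.

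The set $\{\psi\le r_n\}$ is convex. The set $\{L_{\mu_n,\delta_n}>c_n\}$ is the union of the two convex sets $\{\pm(w-\delta_n)-\kappa S(\mu_n+z)>c_n\}$. By Lemma A.1(c), the conditional non-coverage probability is at most $\alpha+2\varepsilon+o(1)$. Let $\varepsilon\downarrow0$.

(b) The closure of the event defining $Q_\mu$ contains $(-b\mu/m,w)$ for every $w$. Minimizing over $w$ shows that, after multiplication by $\Sigma^{-1/2}$, its distance from the origin is at most $b\omega$. By Lemma A.2, (1) and (4), $L_{\mu,\delta}\preceq\bar\sigma(b\omega+\chi_{d+1})$ under $Q_\mu$. The same holds under $\hat Q_\mu$ with estimated quantities. The claim follows because $\alpha-\gamma(\mu)\ge\alpha/2$ and $\bar\sigma,\omega$ are continuous in $\Sigma$.

(c) Lemma A.1(a) and the Gaussian tail of $\psi$ give a constant $K$ such that, with high probability, $r(\mu)\le K\sqrt{\log(2+\Delta(\mu))}$ for all $\mu$. Every plausible candidate then satisfies

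$$S(\mu-\mu_n)\le S(Z_n)+K\sqrt{\log(2+\Delta(\mu))}.\tag{7}$$

We have $\Delta(\mu_n)\le\Delta(\mu)+S(\mu-\mu_n)$ and $\Delta(\mu_n)\to\infty$. So (7) forces the infimum of $\Delta(\mu)$ over plausible candidates to tend to infinity in probability.

The event defining $\hat Q_\mu$ contains $\{S(z)<\Delta(\mu)-\hat b\}$. Hence, uniformly over plausible candidates,

$$\gamma(\mu)=o_p(1)\quad\text{and}\quad\mathrm{TV}\big(\hat Q_\mu,\mathcal N(0,\Sigma)\big)=o_p(1).\tag{8}$$

By (4) and a union bound, $\hat Q_\mu(L_{\mu,\delta}>x)\le2\{1-\Phi(x/\bar\sigma)\}+o_p(1)$ for $x>0$. The main term is below $\alpha$ whenever $x>z_{\alpha/2}\bar\sigma$, which bounds $\hat c$. Strict containment follows from (1) and (3). ∎

### A.4 Efficiency (Theorem 5.1)

Since $M$ is fixed, $\sup_\mu r(\mu)=O_p(\sqrt{\log n})$. Inequality (7) does not require separation. So along any null sequence, with high probability,

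$$S(\mu-\mu_n)\le\log n\quad\text{for every plausible candidate.}\tag{9}$$

In particular, $g_\mu\to g$ and $S(\mu)\to\infty$ uniformly over these candidates.

Suppose that $\tau>\hat\tau_{\rm DD}+\kappa\hat S_{\rm pre}$ is retained by $(\mu,\delta)$. Then $\delta=w+\sqrt n(\tau-\hat\tau_{\rm DD})\ge\kappa\sqrt n\hat S_{\rm pre}-r(\mu)$, which is positive with high probability. By (5) and (8), $c(\mu,\delta)\le z_\alpha\sigma_++o_p(1)$ uniformly over plausible candidates with $\delta\ge0$. This gives the upper endpoint. The lower endpoint is symmetric.

By Lemma A.1(d), $\sqrt n(\hat\tau_{\rm DD}+\kappa\hat S_{\rm pre}-\tau^+)$ converges in law to $\mathcal N(0,\sigma_+^2)$. Hence

$$\limsup_n\Pr(\tau^++x/\sqrt n\in\tilde C)\le\Phi(z_\alpha-x/\sigma_+).$$

For the converse, let $v_\pm=(\pm\kappa g,1)$ and $x'>x$, and shift $\theta_n$ by $x'\Sigma v_+/(\sigma_+^2\sqrt n)$. The shifted sequence is null and separated. Its identified set contains the original point $\tau^++x/\sqrt n$ for large $n$, so under it a valid $C$ contains this point with probability at least $1-\alpha-o(1)$.

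The two Gaussian laws are at Mahalanobis distance $x'/\sigma_+$. By the Neyman–Pearson lemma, the same event has probability at least $\Phi(z_\alpha-x'/\sigma_+)-o(1)$ under $\theta_n$. Let $x'\downarrow x$. This bound also applies to $\tilde C$, which gives the stated limit. For $\tau^-$, use $-v_-$ and $\sigma_-$. ∎

### A.5 Local Minimax Length (Theorem 5.2 and Corollary 5.3)

Let $\Lambda$ be the right-hand side in Theorem 5.2. Put $U=g^\top Z/s$ and $B=(b/s)\mathbf 1[S(R)=M]$. Write $W=\beta sU+W^\perp$, with $W^\perp$ independent of $U$. The triangle inequality for standard deviations gives

$$\kappa s\le\tfrac12(\sigma_++\sigma_-),\qquad|\beta|s\le\operatorname{sd}(W)\le\tfrac12(\sigma_++\sigma_-).\tag{10}$$

*Upper bound.* By (3),

$$\sqrt n\{\operatorname{length}(\tilde C)-2\kappa S_{\rm pre}\}\le2\hat c+2\kappa\{S(\mu_n+Z_n)-S(\mu_n)\}.\tag{11}$$

Take any deterministic sequence of candidates with $S(\mu-\mu_n)\le\log n$. By Lemma A.1(d), every subsequence has a further subsequence along which $Q_\mu$ converges to the law of $\xi$ given $U<y$, for some $y\in[-B,\infty]$. Under this law, $|U|\preceq B+\chi_1$ by Lemma A.2. Using (10),

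$$E\big[|W|+\kappa|g^\top Z|\big]\le(\kappa+|\beta|)s(B+1)+\operatorname{sd}(W)\le\tfrac32\Lambda.$$

By (4) and Markov's inequality, $\limsup Q_\mu(L_{\mu,\delta}>4\Lambda/\alpha)\le3\alpha/8<\alpha/2$. The sequence was arbitrary, so this bound is uniform. Thus (9) and Lemma A.1(b) give $\hat c\le4\Lambda/\alpha$ with high probability.

The last term of (11) is $2\kappa g^\top Z_n+o_p(1)$. By the same moment bound and Lemma A.1(c), $\kappa g^\top Z_n>4\Lambda$ has conditional probability at most $3/8+o(1)$. Hence $\mathcal E(\tilde C;R)\le8(1+1/\alpha)\Lambda$.

*Lower bound.* Take $R_n=(1-n^{-1/4})R$, and compare $\theta_n$ with $\theta_n+\Sigma v_\pm/(2\sigma_\pm\sqrt n)$. Both sequences pass with high probability, and their TV distance tends to $2\Phi(1/4)-1<1/4$. The endpoint $\tau^\pm$ moves by $(\sigma_\pm/2+o(1))/\sqrt n$. Lemma A.4 gives $\mathcal E^*(R)\ge\max(\sigma_+,\sigma_-)/2$.

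Now suppose $B>0$. For $0\le\lambda\le B/6$, let $\theta_n=\theta-\lambda\operatorname{Cov}(\xi,U)/\sqrt n$. These are null sequences: $S_{\rm pre}=M$ if $\lambda=0$, and otherwise $\sqrt n(S_{\rm pre}-M)\to-\lambda s<0$. They form an exponential family in $\lambda$, with statistic $Y=-\sqrt n\,g^\top(\hat R-R)/s\sim\mathcal N(\lambda,1)$.

The limiting passing event is $\{Y>B\}$. Given this event, the normal mean-excess bound yields $E_\lambda|Y-B|\le1/(B-\lambda)\le6/(5B)$. By (6), the conditional laws at $\lambda=0$ and $\lambda=B/6$ are within TV distance $1/5$. Their endpoints $\tau^\pm$ differ by $(b|\beta\pm\kappa|/6+o(1))/\sqrt n$. Lemma A.4 gives $\mathcal E^*(R)\ge b(\kappa+|\beta|)/6$.

Combining the two bounds, $\mathcal E^*(R)\ge\Lambda/10$. Finally, $\mathcal E^*(R)\le\mathcal E(\tilde C;R)$ by Theorem 4.1(a). ∎

*Proof of Corollary 5.3.* The buffer is continuous, including at $\hat R=0$, and tends to $z_\alpha s$ when $S(R)\ge M$. If $S_{\rm pre}>M$, then $\sqrt n(\hat S_{\rm pre}-M)\ge g_{\mu_n}^\top Z_n$, which converges in law to $\mathcal N(0,s^2)$. This bounds the probability of passing. For the second claim, (10) gives $b(\kappa+|\beta|)\le z_\alpha(\sigma_++\sigma_-)$, and Theorem 5.2 applies. ∎

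### A.6 Repeated Cross-Sections (Theorem 5.4)

By (10), $\sigma_++\sigma_-\ge2$. Theorem 5.2 at any smooth point with $S(R)=M$ therefore gives a lower bound of order $1+b$. For the remaining lower bounds, we may assume $d\ge180$.

**The case $1<p<\infty$.** As $R$ ranges over $\{S=M\}$, the gradient $g$ ranges over $\{d^{1/p}\|g\|_q=1\}$. Every such $g$ has $\|g\|_1\le1\le d\|g\|_\infty$. Here $s=\|D^\top g\|_2\le2$, so $\bar\sigma\le\sqrt2+2\kappa$.

We have $\beta=-g_d/s^2$ and $g_t=\sum_{j=t}^d(D^\top g)_j$. The second identity gives $|g_d|\le s$ and $\|g\|_\infty\le\sqrt d\,s$. Hence $|\beta|\le1/s\le d^{3/2}$.

Conversely, let $\tilde g_t=\min(t,d-t)+\sqrt d$ and $g=\tilde g/k$, where $k=d^{1/p}\|\tilde g\|_q\ge\|\tilde g\|_1\ge d^2/4$. Since $\|D^\top\tilde g\|_2^2\le6d$,

$$|\beta|=\frac{k\sqrt d}{\|D^\top\tilde g\|_2^2}\ge\frac{d^{3/2}}{24}.$$

Theorem 5.2 now gives both bounds for the supremum over $R\ne0$. At $R=0$, separation holds. There, Theorem 4.1(c), (11) and $E\,S(Z)\le(E|Z_1|^p)^{1/p}$ bound the excess length by a constant.

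**Upper bounds for $p\in\{1,\infty\}$.** Suppose that $E_{Q_\mu}\psi\le K$ for all $\mu$ and large $n$. Then (4), Markov's inequality and Lemma A.1(b) give $\hat c\le3K/\alpha$ with high probability. The last term of (11) is at most $2\psi(\xi_n)$, so $\mathcal E(\tilde C;R)\le6K(1+1/\alpha)$.

Since $\psi\le|\epsilon_*|+(1+2\kappa)\|\epsilon\|_\infty$, it suffices to bound $E\|\epsilon\|_\infty$ given

$$\epsilon\in A=\{x:S(\mu+Dx)<m-b\}.$$

*For $p=1$,* let $x^\circ$ be the point of $\bar A$ nearest the origin. We claim that $\|x^\circ\|_\infty\le bd$. Suppose $x^\circ\ne0$, and let $y=\mu+Dx^\circ$, so that $\|y\|_1=d(m-b)$. The optimality conditions give $x^\circ=-\lambda D^\top u$, where $\lambda>0$ and $u$ is a subgradient of $\|\cdot\|_1$ at $y$. With $u_0=u_{d+1}=0$,

$$-(Dx^\circ)_t=\lambda(2u_t-u_{t-1}-u_{t+1}).$$

If $y_t\ne0$, then $u_t=\operatorname{sgn}y_t$, so this expression is zero or has the sign of $y_t$. Therefore $\|\mu\|_1=\|y\|_1+\|Dx^\circ\|_1$, which gives $\|Dx^\circ\|_1\le bd$. The coordinates of $x^\circ$ sum to zero, so $\|x^\circ\|_\infty\le\|Dx^\circ\|_1$, proving the claim. Lemma A.2 yields

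$$E\|\epsilon\|_\infty\le bd+\sqrt{d+1}.$$

*For $p=\infty$,* define $x$ by $x_0=0$ and $Dx=-b\mu/m$. Then $x\in\bar A$ and $\|x\|_\infty\le bd$. Let $y=\epsilon-x$, and for $\lambda>0$ let $v_t=\sinh(\lambda y_t)$.

On a facet of $A$ with outward normal proportional to $\pm(e_t-e_{t-1})$, we have $\pm(y_t-y_{t-1})\ge0$, because $x\in\bar A$. Since $\sinh$ is increasing, $v^\top\nu\ge0$. With $\Psi(\lambda)=\sum_tE\cosh(\lambda y_t)$, Lemma A.3 gives

$$\Psi'(\lambda)=E[\epsilon^\top v]-E[x^\top v]\le(\lambda+bd)\Psi(\lambda).$$

By Jensen's inequality and integration, $\exp(\lambda E\|y\|_\infty)\le2\Psi(\lambda)\le2(d+1)e^{\lambda^2/2+\lambda bd}$. Optimizing over $\lambda$ yields

$$E\|\epsilon\|_\infty\le2bd+\sqrt{2\log(2d+2)}.$$

**Lower bounds for $p\in\{1,\infty\}$.** Perturb $(\ell_0,\dots,\ell_d)$ by $h/\sqrt n$, keeping the observed post-treatment means fixed. Then $R_n=R+Dh/\sqrt n$, and $\tau_{\rm DD}$ moves by $-h_d/\sqrt n$. Let $V=h+\epsilon$ and $X=DV$. The estimator is a function of $(V,\epsilon_*)$, and passing depends only on $X$. So it suffices to bound TV distances between conditional laws of $V$.

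*For $p=1$,* take $R=(dM,0,\dots,0)$ and $a=(\sqrt d+bd)/200$, with $h$ as in Lemma A.5. The limiting passing event is $\{F<0\}$. For $|\lambda|\le a$, the conditional laws form an exponential family with statistic $X_d$. Lemma A.5 gives $E\epsilon_0\ge22a$, and hence $E|X_d|\le9/(80a)$.

By (6), the laws at $\lambda=\pm a$ are within TV distance $9/40<1/4$. Both have $S_{\rm pre}=M$ for large $n$, and their values of $\tau_{\rm DD}$ differ by $2a/\sqrt n$. Lemma A.4 gives $\mathcal E^*(R)\ge(\sqrt d+bd)/100$.

*For $p=\infty$,* first take $R=0$, where the test passes with high probability. Let $a^2=\log(1+d/5)$, and compare $h=0$ with the uniform mixture of $h=ae_j$ over $0\le j<d$. The chi-squared divergence is $(e^{a^2}-1)/d=1/5$, so the TV distance is at most $1/(2\sqrt5)<1/4$. Each component raises $\tau^+$ by $\kappa a/\sqrt n$. Lemma A.4 gives $\mathcal E^*(0)\ge\sqrt{\log(1+d/5)}$.

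Finally, let $b>0$, $R=-M\mathbf 1$ and $a=bd/14$. For $0\le\lambda\le a$, take $h=(a-\lambda)e_{d-1}+(a+\lambda)e_d$. Since $Dh\ge0$ and $(Dh)_1=0$, we have $S_{\rm pre}=M$ for large $n$. The limiting passing event is $\{X_t>b\text{ for all }t\}$. On this event,

$$\epsilon_d-\bar\epsilon=(V_d-\bar V)-(h_d-\bar h)\ge bd/2-2a=5a.$$

The field $v=(X_d-b)e_d$ has divergence $1$ and is tangent to every facet. By Lemma A.3,

$$1=E[(X_d-b)(\epsilon_d-\bar\epsilon)]\ge5a\,E|X_d-b|.$$

The family is again exponential with statistic $X_d$. By (6), the laws at $\lambda=0$ and $\lambda=a$ are within TV distance $1/5$. Their values of $\tau_{\rm DD}$ differ by $a/\sqrt n$, so Lemma A.4 gives $\mathcal E^*(R)\ge bd/14$. ∎
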